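\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Bias}{\mathit{Bias}}

\begin{document}

\title{A short proof of asymptotic normality for local polynomial
estimators of time-varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kristensen and Lee on the limiting
distribution and leading bias of local polynomial extremum estimators in
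nonlinear, locally stationary time series models. It covers every polynomial
order and non-concave objective functions, and adds no assumptions. The proof
has one lemma, a law of large numbers in which the weights and the parameter
curve may be chosen after seeing the data. The lemma follows from the scalar
ergodic theorem by rounding. It yields consistency, the hessian, the bias and
both conditions of the martingale central limit theorem. We also determine the
bandwidths for which the remainder in the bias can be omitted.
\end{abstract}

\section{Introduction}

When the parameters of a time series model drift, a common remedy is to fit the
model in a moving window, with the parameter path approximated by a polynomial
inside the window. \citet{KL}, henceforth KL, provide a general theory for this
method. Their main theorem says that the fitted coefficients are asymptotically
normal, with the same leading bias as in local polynomial
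regression.\footnote{It is Theorem 3 in the version of April 2019 and Theorem 2
in the revised version. Unless otherwise stated, our references are to the
revised version.} It requires neither concavity nor mixing rates, and it applies
to discrete-valued data.

The proof in KL is considerably longer than its counterpart for constant
parameters. A pointwise law of large numbers is obtained from summation by parts
and a Riemann sum estimate, and is then made uniform by stochastic
equicontinuity. The quadratic variation of the score is split into three terms,
and the Lindeberg sum into three more. The score is expanded twice, once for the
estimation error and once for the bias, and the bias is again split and bounded
in parts.

We replace these arguments with one lemma and one expansion. Each quantity to be
controlled is a weighted average of random functions of the parameter, evaluated
along a Lipschitz curve. If time and the parameter are rounded to finite grids,
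all such averages are governed by the same finitely many ordinary sample means.
They therefore converge uniformly over weights and curves, and both may depend
on the data. Allowing a random curve lets us expand the score directly from the
true parameter path to the fitted one, so that the bias is just an extra column
of the hessian. Allowing a random weight removes the Lindeberg calculation: we
place a narrow weight on the largest summand.

Apart from KL, the closest papers are \citet{DRW} and \citet{BDW}, on local
constant estimators, and \citet{KRW} and \citet{GPWY}, on local linear ones.
These work with causal models driven by i.i.d.\ innovations and impose
quantitative conditions on dependence. We know of no proof other than that of KL
at the present level of generality.

Several of our ingredients are borrowed. From KL we take the rescaled parameter
space, the identification argument, and the important idea of centring the score
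on the true path, where it is a martingale difference. Cutting a sum into
blocks, or replacing a kernel by a step function, is used by \citet{DRW} and
\citet{BDW}. Finite nets are the classical route to uniform laws of large
numbers; see \citet{Jennrich}. The algebra of the bias is that of weighted least
squares, as in \citet{FG}. Our bound on the largest summand is a form of the
familiar fact that increasing processes with a continuous limit have small
jumps. Our contribution is the reduction of the whole theorem to the single
uniform statement.

Section \ref{sec:frame} defines the estimator. Section \ref{sec:theory} gives
the assumptions and the theorem, and settles a discrepancy between the two
versions of KL. The Appendix contains the proofs, whose only substantial outside
inputs are the ergodic theorem and the martingale central limit theorem.

\section{Framework}\label{sec:frame}

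The data $Z_{n,1},\dots,Z_{n,n}$ come from a model whose parameter at time $t$
is $\theta(t/n)$, for an unknown path $\theta:[0,1]\to\Theta\subset\R^d$.
Observation $t$ contributes $\ell_{n,t}(\theta)$ to the objective function. We
write
\[
s_{n,t}=\frac{\partial\ell_{n,t}}{\partial\theta},\qquad
h_{n,t}=\frac{\partial^2\ell_{n,t}}{\partial\theta\,\partial\theta'},\qquad
\omega_{n,t}=s_{n,t}s_{n,t}' .
\]
Fix a point $u\in(0,1)$, an order $m\ge0$ and a kernel $K$ with support $\cK$.
Throughout, the bandwidth $b=b_n$ satisfies $b\to0$ and $nb\to\infty$. Put
\[
v_t=\frac{t/n-u}{b},\qquad
\pi(v)=(1,v,\dots,v^m/m!)',\qquad D(v)=\pi(v)'\otimes I_d ,
\]
so that the points $v_t$ form a grid of mesh $1/(nb)$. Let $\hat\alpha$ be any
measurable maximiser of
\[
Q_n(\alpha)=\frac1{nb}\sum_{t=1}^nK(v_t)\,\ell_{n,t}\big(D(v_t)\alpha\big)
\quad\text{over}\quad
\cA=\{\alpha: D(v)\alpha\in\Theta\text{ for all }v\in\cK\}.
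\]
Here and below, a term with zero weight is read as zero. The estimator of
$\beta_0=(\theta(u)',\theta^{(1)}(u)',\dots,\theta^{(m)}(u)')'$ is
\[
\hat\beta=\big(\hat\theta(u)',\dots,\hat\theta^{(m)}(u)'\big)'
=U_n^{-1}\hat\alpha,\qquad U_n=\mathrm{diag}\{1,b,\dots,b^m\}\otimes I_d .
\]
This is the estimator analysed in both versions of KL. The following special
case will be needed in Section \ref{sec:rem}.

\begin{example}\label{ex:loc}
Let $Z_{n,t}=\theta(t/n)+\varepsilon_t$ with $\varepsilon_t$ i.i.d.\ $N(0,1)$,
$\Theta=[-1,1]$ and $\ell_{n,t}(\theta)=-(Z_{n,t}-\theta)^2/2$, where the path
$\theta:[0,1]\to(-1,1)$ is of class $C^{m+1}$.
\end{example}

\section{Asymptotic theory}\label{sec:theory}

Local stationarity is needed only at the point $u$, and without a rate. For a
compact set $\Gamma\subset\R^d$, write
$\|f\|_\Gamma=\sup_{\theta\in\Gamma}|f(\theta)|$.

\begin{definition}\label{def:LS}
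An array $W_{n,t}$ of random continuous functions on $\Gamma$ is locally
stationary at $u$, written $\mathrm{LS}(\Gamma)$, if there is a stationary
sequence $W_t^*$ of random continuous functions on $\Gamma$ such that:
(i) $\E\|W_1^*\|_\Gamma<\infty$, and $\{W_t^*(\theta)\}$ is ergodic for each
$\theta$; (ii) for every $c>0$,
\[
\max_{t:\,|v_t|\le c}\E\|W_{n,t}-W_t^*\|_\Gamma\to0 .
\]
\end{definition}

We write $\bar W(\theta)=\E W_1^*(\theta)$, a function that is continuous by
dominated convergence.

\begin{assumption}\label{as:K}
$K$ is non-negative and Lipschitz on $\R$, has compact support, and integrates
to one.
\end{assumption}

\begin{assumption}\label{as:smooth}
$\Theta$ is compact and has $\theta(u)$ as an interior point. The path
$\theta(\cdot)$ is of class $C^{m+1}$ near $u$, and each $\ell_{n,t}$ is of
class $C^2$.
\end{assumption}

\begin{assumption}\label{as:id}
$\ell_{n,t}$ is $\mathrm{LS}(\Theta)$, and $\theta(u)$ is the only maximiser of
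$\bar\ell$.
\end{assumption}

\begin{assumption}\label{as:score}
$h_{n,t}$ and $\omega_{n,t}$ are $\mathrm{LS}(\Theta_0)$ for some closed ball
$\Theta_0\subset\Theta$ of positive radius centred at $\theta(u)$. The matrix
$H=\bar h(\theta(u))$ is invertible, and $s_{n,t}(\theta(t/n))$ is a martingale
difference array.
\end{assumption}

These conditions follow from Assumptions 1--5 of KL. Only Definition
\ref{def:LS} needs checking, for $W=\ell,h,\omega$. KL bound the $L_p$ norm,
$p\ge1$, of $\|W_{n,t}-W_t^*\|_\Gamma$ by a multiple of
$|t/n-u|^q+n^{-q}+\rho^t$, with $q>0$ and $0\le\rho<1$. Since $u>0$, this gives
(ii). Their $W_t^*$ is a fixed function of the stationary solution of the model.
It is thus stationary as a random function, and they assume it ergodic at each
$\theta$. Their $L_p$-continuity condition at a point makes the supremum of
$|W_1^*|$ over some neighbourhood of that point integrable.\footnote{Assumption
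5(ii) of KL breaks off in mid-sentence. We read its continuity condition on
$h_t^*$ as $L_1$-continuity, which is what their proof uses and what Assumption
6 of the 2019 version states.} This gives (i) for $h$ and $\omega$ on a small
ball, and for $\ell$ on $\Theta$ by compactness. Finally, the uniform distance
from $W_t^*$ to the continuous functions has a law that is free of $t$, and is at
most $\|W_{n,t}-W_t^*\|_\Gamma$. By (ii) it is zero, so $W_t^*$ is almost surely
continuous.

The tool for the proof is Lemma \ref{lem:LLN} in the Appendix. It states that
\[
\frac1{nb}\sum_tw(v_t)\,W_{n,t}(\gamma(v_t))
-\int w(v)\,\bar W(\gamma(v))\,dv\longrightarrow0
\]
uniformly over weights $w$ and curves $\gamma$ with a common bound and Lipschitz
constant. We apply it in turn to $\ell$, $h$ and $\omega$. To state the outcome,
let $\Omega=\bar\omega(\theta(u))$, $V(u)=H^{-1}\Omega H^{-1}$,
$R_n=b^{m+1}U_n^{-1}$ and
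\[
\KK_j=\int K(v)^j\pi(v)\pi(v)'dv,\quad
\mu_1=\int K(v)v^{m+1}\pi(v)\,dv,\quad
\Bias(u)=\KK_1^{-1}\mu_1\otimes\frac{\theta^{(m+1)}(u)}{(m+1)!}.
\]
The matrix $\KK_1$ is positive definite, since $K$ is positive on an interval.

\begin{theorem}[Kristensen and Lee]\label{thm:main}
Let Assumptions \ref{as:K}--\ref{as:score} hold, with $b\to0$ and
$nb\to\infty$. Then $\hat\alpha\to^p(\theta(u)',0,\dots,0)'$ and
\begin{equation}\label{eq:main}
\sqrt{nb}\,U_n\Big\{\hat\beta-\beta_0-R_n\big(\Bias(u)+o_P(1)\big)\Big\}
\to^dN\big(0,\ \KK_1^{-1}\KK_2\KK_1^{-1}\otimes V(u)\big).
\end{equation}
If $nb^{2m+3}$ is bounded, the $o_P(1)$ term can be omitted.
\end{theorem}

Reading off block $i=0,\dots,m$ of \eqref{eq:main} gives
\[
\sqrt{nb^{2i+1}}\Big\{\hat\theta^{(i)}(u)-\theta^{(i)}(u)
-b^{m+1-i}\Big(\kappa_{1,i}\frac{\theta^{(m+1)}(u)}{(m+1)!}+o_P(1)\Big)\Big\}
\to^dN\big(0,\kappa_{2,i}V(u)\big),
\]
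where $\kappa_{1,i}$ are the entries of $\KK_1^{-1}\mu_1$ and $\kappa_{2,i}$ the
diagonal entries of $\KK_1^{-1}\KK_2\KK_1^{-1}$, numbered from zero. The
second-order bias expansions and boundary results of KL are separate statements,
which we do not revisit.

\subsection{The remainder in the bias}\label{sec:rem}

Display \eqref{eq:main} is the statement in the 2019 version of KL. The revised
version prints it without the $o_P(1)$ term, although its derivation still
carries that remainder. The omission is harmless when $nb^{2m+3}$ is bounded,
which includes the usual choice $b\asymp n^{-1/(2m+3)}$. For every other
bandwidth sequence the statement without the remainder is false, so Theorem
\ref{thm:main} covers it in all the cases where it holds.

\begin{proposition}\label{prop:sharp}
Let $K$ satisfy Assumption \ref{as:K}, and suppose that $b\to0$, $nb\to\infty$
and $nb^{2m+3}$ is unbounded. Then there is a path in Example \ref{ex:loc} for
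which Assumptions 1--5 of KL hold, but
$\sqrt{nb}\,U_n\{\hat\beta-\beta_0-R_n\Bias(u)\}$ is not bounded in probability.
\end{proposition}

\appendix
\section{Appendix}

\subsection{Auxiliary results}

We use two classical theorems.

\begin{itemize}
\item \emph{Ergodic theorem.} If $X_t$ is a stationary, ergodic and integrable
real sequence, then $k^{-1}\sum_{t=1}^kX_t\to\E X_1$ in $L_1$.
\item \emph{Martingale central limit theorem} \citep[Theorem 2.3]{McLeish}. If
$x_{n,t}$ is a real martingale difference array with $\E\max_tx_{n,t}^2\to0$ and
$\sum_tx_{n,t}^2\to^p\sigma^2$ for a constant $\sigma^2>0$, then
$\sum_tx_{n,t}\to^dN(0,\sigma^2)$.
\end{itemize}

\begin{lemma}\label{lem:LLN}
Let $W_{n,t}$ be real-valued and $\mathrm{LS}(\Gamma)$, and let $C<\infty$. Then
\[
\E\sup_{w,\gamma}\bigg|\frac1{nb}\sum_tw(v_t)\,W_{n,t}(\gamma(v_t))
-\int w(v)\,\bar W(\gamma(v))\,dv\bigg|\to0,
\]
where the supremum is over all $C$-Lipschitz weights $w:\R\to[-C,C]$ that vanish
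off $\cK$ and all $C$-Lipschitz curves $\gamma:\cK\to\Gamma$.
\end{lemma}

The supremum is measurable because it depends continuously on
$(W_{n,t})_{t\le n}$ in the uniform norm. For matrix-valued arrays we apply the
lemma entry by entry.

\begin{proof}
Only $O(nb)$ of the $v_t$ lie in $\cK$, so by Definition \ref{def:LS}(ii) we may
replace $W_{n,t}$ by $W_t^*$.

Fix $\delta\in(0,1]$ and a finite $\delta$-net $F\subset\Gamma$. Let $I$ range
over the intervals $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$, that meet $\cK$.
Their total length is at most $L=\operatorname{diam}\cK+2$. Choose
$v_I\in I\cap\cK$ and, given $\gamma$, a point $\theta_I\in F$ within $\delta$
of $\gamma(v_I)$. For every continuous $f$ on $\Gamma$ and every $v\in I$,
\[
\big|w(v)f(\gamma(v))-w(v_I)f(\theta_I)\big|\le Ce_\delta(f),\qquad
e_\delta(f):=\delta\|f\|_\Gamma
+\sup_{|\theta-\tilde\theta|\le(C+1)\delta}|f(\theta)-f(\tilde\theta)|,
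\]
as one sees by adding and subtracting $w(v)f(\theta_I)$. This includes
$v\notin\cK$, where $w(v)=0$. Use the inequality with $f=W_t^*$ in the sum and
with $f=\bar W$ in the integral. The supremum is then at most
\[
C\sum_I\bigg\{\sum_{\theta\in F}
\Big|\frac1{nb}\sum_{t:\,v_t\in I}W_t^*(\theta)-\delta\bar W(\theta)\Big|
+\frac1{nb}\sum_{t:\,v_t\in I}e_\delta(W_t^*)+\delta\,e_\delta(\bar W)\bigg\}.
\]
Each set $\{t:v_t\in I\}$ consists of $nb\delta+O(1)$ consecutive integers. By
stationarity and the ergodic theorem, each of the finitely many absolute values
tends to zero in mean. The expectation of the bound therefore has upper limit at
most $CL\{\E e_\delta(W_1^*)+e_\delta(\bar W)\}$. This tends to zero with
$\delta$ by uniform continuity and dominated convergence, since
$e_\delta(f)\le3\|f\|_\Gamma$.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:theory}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
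\textbf{Step 1: the lemma for $\ell$ gives consistency.}
Since $\cK$ is compact and contains an interval,
$\alpha\mapsto\sup_{v\in\cK}|D(v)\alpha|$ is a norm. Hence $\cA$ is compact, the
curves $D(\cdot)\alpha$ with $\alpha\in\cA$ share a Lipschitz constant on $\cK$,
and $\alpha^*=(\theta(u)',0,\dots,0)'$ is interior to $\cA$. Lemma \ref{lem:LLN}
with $w=K$ gives
\[
\sup_{\cA}|Q_n-Q|\to^p0,\qquad
Q(\alpha):=\int K(v)\,\bar\ell(D(v)\alpha)\,dv .
\]
If $\alpha\ne\alpha^*$, then $D(v)\alpha=\theta(u)$ for at most $m$ values of
$v$. As $K\ge0$, Assumption \ref{as:id} makes $\alpha^*$ the only maximiser of
the continuous function $Q$ on the compact set $\cA$. Since
$0\le Q(\alpha^*)-Q(\hat\alpha)\le2\sup_\cA|Q_n-Q|$, it follows that
$\hat\alpha\to^p\alpha^*$.

\medskip\noindent
\textbf{Step 2: the lemma for $h$ gives the hessian and the bias.}
Let $\gamma_n(v)=\theta(u+bv)$ be the true curve and
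$\hat\gamma(v)=D(v)\hat\alpha$ the fitted one. With $\alpha_0=U_n\beta_0$,
define $r_n$ by
\[
\gamma_n(v)=D(v)\alpha_0+b^{m+1}r_n(v).
\]
The derivatives of $r_n$ of orders $0,\dots,m$ vanish at zero, and
$r_n^{(m+1)}(v)=\theta^{(m+1)}(u+bv)$. So $r_n$ converges to
$r(v)=v^{m+1}\theta^{(m+1)}(u)/(m+1)!$ in $C^1$ on every bounded interval.

The curves $\gamma_{n,\lambda}=\gamma_n+\lambda(\hat\gamma-\gamma_n)$,
$0\le\lambda\le1$, have a non-random Lipschitz constant on $\cK$ common to all
large $n$. By Step 1 they tend to $\theta(u)$ in probability, uniformly in
$\lambda$ and $v\in\cK$. We may thus work on an event, of probability tending to
one, on which they all map $\cK$ into $\Theta_0$ and $\hat\alpha$ is interior to
$\cA$. Put
\begin{align*}
S_n&=\frac1{nb}\sum_tK(v_t)D(v_t)'s_{n,t}(\gamma_n(v_t)),\\
G_n[f]&=\int_0^1\frac1{nb}\sum_tK(v_t)D(v_t)'
h_{n,t}(\gamma_{n,\lambda}(v_t))\,f(v_t)\,d\lambda .
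\end{align*}
The first-order condition and the fundamental theorem of calculus in $\lambda$
give
\begin{equation}\label{eq:FOC}
0=\frac{\partial Q_n(\hat\alpha)}{\partial\alpha}
=S_n+G_n[\hat\gamma-\gamma_n]
=S_n+G_n[D](\hat\alpha-\alpha_0)-b^{m+1}G_n[r_n].
\end{equation}
Apply Lemma \ref{lem:LLN} to $G_n[f_n]$, where $f_n=(D,r_n)$ is the matrix $D$
with the column $r_n$ appended. The weights are products of $K$ with entries of
$D$ and $f_n$, so they are bounded and Lipschitz uniformly in large $n$. The
supremum in the lemma covers all the random curves $\gamma_{n,\lambda}$ at once.
Hence
\[
G_n[f_n]=\int_0^1\!\!\int KD'\,\bar h(\gamma_{n,\lambda})\,f_n\,dv\,d\lambda
+o_P(1)\to^p\int KD'H\,(D,r)\,dv ,
\]
by continuity of $\bar h$. That is,
\[
G_n[D]\to^p\KK_1\otimes H,\qquad
G_n[r_n]\to^p\mu_1\otimes H\frac{\theta^{(m+1)}(u)}{(m+1)!}.
\]
The first limit is invertible, so $G_n[D]^{-1}G_n[r_n]\to^p\Bias(u)$. Solving
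\eqref{eq:FOC}, we obtain with probability tending to one
\begin{equation}\label{eq:lin}
\hat\alpha-\alpha_0-b^{m+1}\big(\Bias(u)+o_P(1)\big)=-G_n[D]^{-1}S_n .
\end{equation}

\medskip\noindent
\textbf{Step 3: the lemma for $\omega$ gives normality.}
Fix $z\in\R^{(m+1)d}$, and put $a(v)=K(v)D(v)z$ and $g(v)=a(v)'\Omega a(v)$.
Then $\sqrt{nb}\,z'S_n$ is the sum of the martingale differences
\[
x_{n,t}=(nb)^{-1/2}a(v_t)'s_{n,t}(\theta(t/n)),\qquad\text{with}\quad
x_{n,t}^2=(nb)^{-1}a(v_t)'\omega_{n,t}(\gamma_n(v_t))a(v_t).
\]
Since $\bar\omega(\gamma_n)\to\Omega$ uniformly on $\cK$, Lemma \ref{lem:LLN}
with the weights $\phi a_ia_j$ shows that, for each $k\ge1$,
\[
\Delta_{n,k}:=\sup_\phi\Big|\sum_t\phi(v_t)x_{n,t}^2-\int\phi g\,dv\Big|\to0
\quad\text{in }L_1,
\]
where $\phi$ ranges over the $k$-Lipschitz functions $\R\to[0,1]$. The choice
$\phi=1$ gives
\[
\sum_tx_{n,t}^2\to\sigma^2:=\int g\,dv=z'(\KK_2\otimes\Omega)z
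\quad\text{in }L_1 .
\]
Next let $\tau$ be the index of the largest $x_{n,t}^2$, and choose
$\phi(v)=(1-k|v-v_\tau|)^+$, which has integral $1/k$. This gives
\[
\max_tx_{n,t}^2\le\Delta_{n,k}+\frac{\sup|g|}{k}.
\]
Letting $n\to\infty$ and then $k\to\infty$, we find $\E\max_tx_{n,t}^2\to0$. If
$\sigma^2>0$, the martingale central limit theorem now gives
$\sum_tx_{n,t}\to^dN(0,\sigma^2)$. If $\sigma^2=0$, the same holds because
$\E(\sum_tx_{n,t})^2=\E\sum_tx_{n,t}^2\to0$. As $z$ was arbitrary,
$\sqrt{nb}\,S_n\to^dN(0,\KK_2\otimes\Omega)$.

Multiply \eqref{eq:lin} by $\sqrt{nb}$. Since
$\hat\alpha-\alpha_0=U_n(\hat\beta-\beta_0)$ and $U_nR_n=b^{m+1}I$, Slutsky's
lemma yields \eqref{eq:main}. The remainder contributes
$(nb^{2m+3})^{1/2}o_P(1)$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
In Example \ref{ex:loc} we have $h_{n,t}=-1$, $\omega_{n,t}=-2\ell_{n,t}$ and
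$s_{n,t}(\theta(t/n))=\varepsilon_t$. Replacing $Z_{n,t}$ by the i.i.d.\
variables $\theta(x)+\varepsilon_t$ changes $\ell_{n,t}$ by at most
$|\theta(t/n)-\theta(x)|(|\varepsilon_t|+2)$. The resulting function is
Lipschitz on $\Theta$ with constant $|\varepsilon_t|+2$, and its mean is
maximised only at $\theta(x)$. So the assumptions of KL hold with $p=q=1$ for
every path in the example.

Choose $c>0$ with $\int_{|v|\ge2c}K(v)\,dv>0$, and a subsequence $n_j$ along
which $b$ decreases strictly and $nb^{2m+3}\ge j^4$. By interpolation, there is
a continuous non-decreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ and
$\psi(cb_{n_j})=1/j$. Define
\[
\theta(x)=\frac1{m!}\int_0^{|x-u|}\big(|x-u|-y\big)^m\psi(y)\,dy .
\]
This path takes values in $[0,1)$ and is of class $C^{m+1}$, with all
derivatives of orders $0,\dots,m+1$ equal to zero at $u$. Thus
$\beta_0=\Bias(u)=0$, and the statistic in question is $\sqrt{nb}\,\hat\alpha$.
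With probability tending to one, the first coordinate of the first-order
condition reads
\[
\frac1{\sqrt{nb}}\sum_tK(v_t)\theta(t/n)
=\Big(\frac1{nb}\sum_tK(v_t)D(v_t)\Big)\sqrt{nb}\,\hat\alpha
-\frac1{\sqrt{nb}}\sum_tK(v_t)\varepsilon_t .
\]
If $\sqrt{nb}\,\hat\alpha$ were bounded in probability, the non-random left side
would be bounded. But $\theta(t/n)\ge\psi(cb)(cb)^{m+1}/(m+1)!$ whenever
$|v_t|\ge2c$. For $n=n_j$ and large $j$, the left side is therefore at least a
fixed positive multiple of $(nb^{2m+3})^{1/2}\psi(cb)\ge j$, a contradiction.
\end{proof}

\end{document}
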